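\documentclass[aps,onecolumn,notitlepage,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Proof of the Spectral Boundary Equations\\ for Nondegenerate Gaussian Block Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ecological and economic models with several variables per agent have stability matrices made of correlated blocks. For real Gaussian matrices of this kind, with fixed block size and invertible block covariance, Patil, Aguirre-L\'opez and Bouchaud obtained two equations for the boundary of the spectrum from a formal saddle point computation. We give a short, self-contained proof for that ensemble. The eigenvalue distribution converges, the support of the limit is exactly the set where their quadratic equation has no stable solution, and both equations hold at every boundary point. The argument rests on a Cauchy--Schwarz inequality and the maximum principle, and never computes the density inside the spectrum. For singular covariances we prove a weaker statement, about the limit of vanishing added noise.
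\end{abstract}

\maketitle

\section{Introduction}

May's work on large ecosystems \cite{May} turned the stability of an equilibrium into a question about the edge of a random matrix spectrum. The same question has since been asked of predator--prey communities \cite{AT}, of spatially extended ones \cite{BG}, and of networks of firms \cite{MB}. When each species or agent carries several variables, the matrix is built from correlated blocks and the elliptic law \cite{SCSS} no longer applies. Patil, Aguirre-L\'opez and Bouchaud \cite{PAB} found the equations that replace it.

Their ensemble consists of real Gaussian matrices $R$ with $N\times N$ blocks of size $M\times M$,
\begin{equation}
R_{ij}=\delta_{ij}\,\mu+X_{ij},\qquad \E X_{ij}=0,
\end{equation}
where $\mu$ is an arbitrary $M\times M$ matrix and
\begin{equation}\label{eq:cov}
NM\,\E\big[X_{ij}^{\alpha\beta}X_{kl}^{\alpha'\beta'}\big]
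=\Psi_{\alpha\beta}^{\alpha'\beta'}\delta_{ik}\delta_{jl}+\Upsilon_{\alpha\beta}^{\alpha'\beta'}\delta_{il}\delta_{jk},
\qquad
\Gamma=\begin{pmatrix}\Psi&\Upsilon\\ \Upsilon&\Psi\end{pmatrix}.
\end{equation}
Thus $\Gamma/NM$ is the covariance matrix of the pair $(X_{12},X_{21})$. The parameters $M,\mu,\Gamma$ are fixed and $N\to\infty$. The computation in \cite{PAB} starts from a Gaussian density containing $\Gamma^{-1}$, so it takes $\Gamma$ positive definite. That is also the only hypothesis of our theorem.

The derivation in \cite{PAB} exchanges an average with a logarithm, evaluates a saddle point in eight matrix order parameters, and assumes that the saddle is continuous across the edge. A later derivation \cite{Bou} uses replicas. On the rigorous side, Ref.~\cite{AEKN} confines the eigenvalues of such matrices to a neighbourhood of a deterministic set, leaving open whether they fill it, and Ref.~\cite{AK} determines the support for a class of correlated matrices corresponding here to $\mu=0$, $\Upsilon=0$. The closest rigorous work is that of Collins, Kitagawa, Miyagawa, Yuan and Zhong \cite{CKMYZ}, who identify the limiting support for every scalar polynomial in GUE matrices. They show that a linear pencil with a harmonic logarithmic potential is invertible, by splitting it into irreducible blocks and following its Dyson equation as the regularisation is removed. We also start from harmonicity. However, an ensemble with $\Gamma>0$ contains a component with independent entries, and this lets us replace that analysis by two uses of the maximum principle. No free probability and no earlier random matrix theorem is used in the proof.

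We state the theorem in Sec.~\ref{sec:statement}, describe the argument and its sources in Sec.~\ref{sec:idea}, and recover known shapes in Sec.~\ref{sec:simple}. Section~\ref{sec:results} explains which solutions of the equations matter and what remains true for singular $\Gamma$. The complete proof of the theorem is in Appendix~\ref{app:proof}, and its corollaries are proved in Appendix~\ref{app:cor}.

\section{Methods}

\subsection{The spectral boundary for $N\to\infty$}\label{sec:statement}

Let $\rho_N$ be the uniform probability measure on the $NM$ eigenvalues of $R$. The covariances define two linear maps on complex $M\times M$ matrices, both independent of $N$:
\begin{equation}
\cS(B)=N\,\E[X_{12}^{T}BX_{12}],\qquad \cT(B)=N\,\E[X_{12}BX_{21}].
\end{equation}
For an $M\times M$ matrix $g$, let $L_g$ be the map $L_g(B)=g^*\cS(B)g$, where $^*$ is the conjugate transpose, and let $r(L_g)$ be its spectral radius. The boundary equations are
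\begin{align}
\big(\omega-\mu-\cT(g)\big)\,g&=1,\label{eq:quad}\\
\det(\Id-L_g)&=0.\label{eq:det}
\end{align}
Call an invertible matrix $g$ \emph{stable} if $r(L_g)<1$, and put
\[
\Omega=\{\omega\in\mathbb{C}:\ \text{Eq.~\eqref{eq:quad} has a stable solution}\}.
\]

\begin{theorem}\label{thm}
Let $\Gamma$ be positive definite. Then $\rho_N$ converges weakly in probability to a deterministic probability measure $\rho$, and
\[
\supp\rho=\mathbb{C}\setminus\Omega .
\]
At every point $\omega$ of the boundary of $\supp\rho$, Eqs.~\eqref{eq:quad} and \eqref{eq:det} have a common solution $g$ with $r(L_g)=1$.
\end{theorem}

To compare with \cite{PAB}, set $q=g^T$. By \eqref{eq:cov},
\[
\cT(g)_{\alpha\gamma}=\frac1M\sum_{\alpha',\gamma'}\Upsilon_{\alpha\gamma'}^{\alpha'\gamma}q_{\alpha'\gamma'},\qquad
\cS(B)_{\gamma\gamma'}=\frac1M\sum_{\kappa,\nu}\Psi_{\kappa\gamma}^{\nu\gamma'}B_{\kappa\nu},
\]
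and transposition conjugates $L_g$ to the map $B\mapsto q\,\cS(B)q^*$. Hence \eqref{eq:quad} and \eqref{eq:det} read
\begin{gather*}
\sum_{\alpha',\gamma',\gamma}q_{\beta\gamma}q_{\alpha'\gamma'}\Upsilon^{\alpha'\gamma}_{\alpha\gamma'}
-M\sum_{\gamma}(\omega\delta_{\alpha\gamma}-\mu_{\alpha\gamma})q_{\beta\gamma}=-M\delta_{\alpha\beta},\\
\det\Big[\delta_{\alpha\kappa}\delta_{\beta\nu}-\frac1M\sum_{\gamma,\gamma'}q_{\alpha\gamma}\Psi_{\kappa\gamma}^{\nu\gamma'}(q^*)_{\gamma'\beta}\Big]_{(\alpha\beta),(\kappa\nu)}=0 .
\end{gather*}
These two equations are the main result of \cite{PAB}.

\subsection{The argument and its sources}\label{sec:idea}

Write $\tr$ for the trace divided by the dimension, and $Y=\omega-R$. We work with a regularised electrostatic potential and a susceptibility,
\begin{equation}\label{eq:defs}
\Phi_\eta(\omega)=\lim_{N\to\infty}\tfrac12\E\tr\log(Y^*Y+\eta^2),\qquad
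\chi(\omega)=\sup_{\eta>0}\,\lim_{N\to\infty}\E\tr(Y^*Y+\eta^2)^{-1}.
\end{equation}
The limit $\Phi$ of $\Phi_\eta$ as $\eta\downarrow0$ satisfies $\Delta\Phi=2\pi\rho$. One Cauchy--Schwarz inequality compares the regularised resolvent with a stable solution $g$. It shows that $\rho$ vanishes on $\Omega$, and leads to $\Omega=\{\chi<\infty\}$.

For the converse, choose $t>0$ with $\Gamma'=\Gamma-t\ge0$. \emph{From now on a prime on a quantity refers to the ensemble with parameters $\mu,\Gamma'$, and never denotes a derivative.} We shall see that
\begin{equation}\label{eq:sup}
\Phi(\omega)=\sup_{s>0}\Big[\Phi'_s(\omega)-\frac{s^2}{2t}\Big].
\end{equation}
Each function in the supremum is strictly subharmonic, so it cannot touch a harmonic function from below. On a disc where $\rho$ vanishes the supremum is therefore not attained, which forces $t\chi'\le1$. The maximum principle improves this to $t\chi'<1$, and then $\chi$ is finite.

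Several ingredients have earlier sources, although we prove everything we need. The regularised potential goes back to Girko \cite{Girko}, and smoothing by a Gaussian component to \'Sniady \cite{Sniady}. We derive the Dyson equation as in \cite{HT}, and use distances between rows as in \cite{TV}. Uniqueness for that equation is due to \cite{HRS}; the positivity identity \eqref{eq:ward} and a version of $\chi$ appear in \cite{AEKN}. Equation~\eqref{eq:sup} is a variational form of Zhong's determinant formula for a circular perturbation \cite{Zhong}. For such perturbations the threshold $t\chi'=1$ is known, and positivity of the density is obtained by computing it \cite{BCC,Zhong,BYZ}. Subharmonicity of the susceptibility is used in \cite{EJ}, and related criteria for invertibility are given in \cite{HH,Miy}. Our contribution is the short route through these ideas, based on Lemma~\ref{lem:cs} and on the touching argument above.

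\subsection{Simple cases}\label{sec:simple}

For $M=1$, $\Psi=\sigma^2$ and $\Upsilon=\tau\sigma^2$ with $|\tau|<1$, Eq.~\eqref{eq:quad} says $\omega=\mu+g^{-1}+\tau\sigma^2g$, and stability means $\sigma|g|<1$. So $\Omega$ is the exterior of the ellipse with centre $\mu$ and semi-axes $\sigma(1\pm\tau)$, as in \cite{SCSS}.

For any $M$ and $\mu$, with $\Psi$ equal to $\sigma^2$ times the identity and $\Upsilon=0$, we have $g=(\omega-\mu)^{-1}$, and $L_g(B)=\sigma^2\tr(B)\,g^*g$ has rank one. Then $\Omega$ is given by $\sigma^2\tr(g^*g)<1$, the condition for the deformed Ginibre ensemble \cite{Kho}.

\section{Results}\label{sec:results}

\subsection{True and inner boundaries}

It was observed in \cite{PAB} that Eqs.~\eqref{eq:quad} and \eqref{eq:det} also produce curves in the interior of the spectrum. For example, take $M=2$, $\mu=0$, $\Upsilon=0$ and $\Psi$ diagonal, with $\Psi_{\alpha\beta}^{\alpha\beta}$ equal to $5$ for $\alpha=\beta$ and to $3$ otherwise. The nonzero eigenvalues of $L_g$ are $4/|\omega|^2$ and $1/|\omega|^2$. The equations hold on the circles of radius $2$ and $1$, whereas the support is the whole disc of radius $2$. On the inner circle $r(L_g)=4$. In general, solutions with $r(L_g)>1$ may be discarded.

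\begin{corollary}\label{cor:marginal}
Let $\Gamma$ be positive definite, and let $\mathcal{M}$ be the set of $\omega$ at which \eqref{eq:quad} has a solution with $r(L_g)=1$. Then $\supp\rho$ is compact and $\partial\supp\rho\subset\mathcal{M}\subset\supp\rho$. In particular $\re\omega$ has the same maximum on $\mathcal{M}$ as on $\supp\rho$.
\end{corollary}

\subsection{Singular covariances}

Some applications in \cite{PAB}, such as the two-island Lotka--Volterra model, use the equations with a singular $\Gamma$. Theorem~\ref{thm} cannot hold unchanged for all such $\Gamma$: if $\Gamma=0$, the spectrum consists of the eigenvalues of $\mu$, where \eqref{eq:quad} has no solution. The following does hold.

\begin{corollary}\label{cor:singular}
Let $\Gamma$ be positive semidefinite.
\begin{enumerate}
\item[(i)] $\Omega=\{\chi<\infty\}$, and $\Delta\Phi_\eta\to0$ on $\Omega$ as $\eta\downarrow0$, in the sense of distributions.
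\item[(ii)] As $\varepsilon\downarrow0$, the limiting supports for the covariances $\Gamma+\varepsilon$ decrease to $\mathbb{C}\setminus\Omega$.
\item[(iii)] At all but finitely many points of $\partial\Omega$, Eqs.~\eqref{eq:quad} and \eqref{eq:det} have a common solution with $r(L_g)=1$.
\end{enumerate}
\end{corollary}

\section{Discussion}

For positive definite $\Gamma$, the two equations of \cite{PAB} express the loss of stability of the solution of \eqref{eq:quad}, and the limiting spectrum occupies exactly the region where no stable solution exists. Proving this requires no formula for the density and no knowledge of how the order parameters approach the edge from inside.

For singular $\Gamma$ we have not proved that the eigenvalues of the unperturbed matrix fill $\mathbb{C}\setminus\Omega$. The methods of \cite{CKMYZ,Han}, which do not rely on a component with independent entries, are the natural tools for that question. We have also left aside non-Gaussian entries and individual outliers. Finally, it would be interesting to know whether the subleading eigenvalues of $L_g$ account for the change in eigenvectors that \cite{PAB} reports across inner boundaries.

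\appendix

\section{Proof of the theorem}\label{app:proof}

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the unnormalised Hilbert--Schmidt norm, and $\re B=(B+B^*)/2$. Constants $C$, and those in $O(\cdot)$, depend only on $M,\mu,\Gamma,t$. Until stated otherwise $\Gamma$ is only assumed positive semidefinite, so the conclusions apply to $\Gamma'$ as well.

\subsection{The regularised resolvent}

For $\eta>0$ let $H=(Y^*Y+\eta^2)^{-1}$, $\tilde H=(YY^*+\eta^2)^{-1}$ and
\[
G=\begin{pmatrix}\eta&Y\\-Y^*&\eta\end{pmatrix}^{-1}
=\begin{pmatrix}\eta\tilde H&-YH\\ HY^*&\eta H\end{pmatrix},\qquad \|G\|\le\frac1\eta .
\]
Regroup $G$ into $N\times N$ blocks of size $2M\times 2M$. Then $(G^{-1})_{ij}=\delta_{ij}a-Z_{ij}$, where
\[
a=\begin{pmatrix}\eta&\omega-\mu\\-(\omega-\mu)^*&\eta\end{pmatrix},\qquad
Z_{ij}=\begin{pmatrix}0&X_{ij}\\-X_{ji}^T&0\end{pmatrix}=-Z_{ji}^T .
\]
Put $\langle G\rangle=N^{-1}\sum_iG_{ii}$ and $m_N=\E\langle G\rangle$. This matrix has the form
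\begin{equation}\label{eq:form}
\begin{pmatrix}v&-h^*\\h&u\end{pmatrix},\qquad u,v\ge0,\qquad \tr u=\tr v,
\end{equation}
and the common trace is $p_N=\eta\,\E\tr H$. Define the positivity preserving map $\Sigma(B)=N\,\E[Z_{12}BZ_{12}^T]$. Multiplying out gives
\begin{equation}\label{eq:Sigma}
\Sigma\begin{pmatrix}v&-h^*\\h&u\end{pmatrix}
=\begin{pmatrix}\cS^*(u)&-\cT(h)\\ \cT(h)^*&\cS(v)\end{pmatrix},
\end{equation}
where $\cS^*(B)=N\,\E[X_{12}BX_{12}^T]$ is the adjoint of $\cS$.

By \eqref{eq:cov}, $N\,\E[Z_{ij}BZ_{kl}]=\delta_{ik}\delta_{jl}\Sigma_0(B)-\delta_{il}\delta_{jk}\Sigma(B)$ for a fixed linear map $\Sigma_0$. Since $dG=G\,dZ\,G$, Gaussian integration by parts gives
\[
am_N-1=\E\langle ZG\rangle=-\E\big[\Sigma(\langle G\rangle)\langle G\rangle\big]+\frac1{N^2}\sum_{i,j}\E\big[\Sigma_0(G_{ji})G_{ji}\big].
\]
The last term has norm at most $CN^{-2}\E\|G\|_2^2\le C/(N\eta^2)$. By the Gaussian Poincar\'e inequality, a function of $X$ that is $\ell$-Lipschitz for $\|\cdot\|_2$ has variance at most $C\ell^2/N$. For the entries of $\langle G\rangle$ we may take $\ell=CN^{-1/2}\eta^{-2}$, so their variances are at most $C/(N\eta^2)^2$. Hence
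\begin{equation}\label{eq:loop}
\big(a+\Sigma(m_N)\big)m_N=1+O\Big(\frac1{N\eta^2}\Big)\qquad\text{for }N\eta^2\ge1 .
\end{equation}
Every limit point $m$ of the bounded sequence $m_N$ therefore solves the Dyson equation
\begin{equation}\label{eq:dyson}
\Lambda(m):=m^{-1}-\Sigma(m)=a,\qquad \re m\ge0 .
\end{equation}

\subsection{Comparing solutions}

For a $2M\times2M$ matrix $m$ let $K_0(m)=mm^*$, $K_{j+1}(m)=m\,\Sigma(K_j(m))\,m^*$ and $K(m)=\sum_{j\ge0}K_j(m)$.

\begin{lemma}\label{lem:cs}
If $m_1,m_2$ are invertible and the series $K(m_1)$, $K(m_2^*)$ converge, then
\[
\|m_1-m_2\|^2\le\|K(m_1)\|\,\|K(m_2^*)\|\,\|\Lambda(m_1)-\Lambda(m_2)\|^2 .
\]
\end{lemma}

\begin{proof}
Expanding $Z_{12}$ in independent standard Gaussians, write $\Sigma(B)=\sum_kc_kBc_k^*$. For a word $w=k_1\dots k_j$ let $A_w=m_1c_{k_1}m_1\cdots c_{k_j}m_1$, and define $B_w$ in the same way from $m_2^*$. Then $\sum_{|w|=j}A_wA_w^*=K_j(m_1)$ and $\sum_{|w|=j}B_wB_w^*=K_j(m_2^*)$.

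Put $Q=m_2^{-1}-m_1^{-1}$ and $F=\Lambda(m_2)-\Lambda(m_1)$. We have $m_1-m_2=m_1Qm_2$ and $Q=F-\Sigma(m_1Qm_2)$. Substituting $J$ times,
\begin{equation}\label{eq:iterate}
m_1-m_2=\sum_{|w|<J}(-1)^{|w|}A_wFB_w^*+(-1)^J\sum_{|w|=J}A_wQB_w^* .
\end{equation}
Apply to both sums the Cauchy--Schwarz inequality
\[
\Big\|\sum\pm A_wFB_w^*\Big\|^2\le\Big\|\sum A_wA_w^*\Big\|\,\Big\|\sum B_wB_w^*\Big\|\,\|F\|^2,
\]
which follows by writing the sum as a block row times a block diagonal matrix times a block column. The first sum obeys the claimed bound, and the second tends to zero as $J\to\infty$.
\end{proof}

If $m$ solves \eqref{eq:dyson}, then $\re(m^{-1})=\eta+\Sigma(\re m)$, so
\begin{equation}\label{eq:ward}
\re m=m\big(\eta+\Sigma(\re m)\big)m^*=m^*\big(\eta+\Sigma(\re m)\big)m .
\end{equation}
Iterating and dropping the positive remainder gives
\begin{equation}\label{eq:Kbound}
K(m)\le\re m/\eta,\qquad K(m^*)\le\re m/\eta .
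\end{equation}
By Lemma~\ref{lem:cs}, Eq.~\eqref{eq:dyson} has only one solution $m=m(\omega,\eta)$, and so $m_N\to m$. Since $\|m\|\le1/\eta$, the lemma also shows that $m$ is continuous in $(\omega,\eta)$. From now on $u,v,h$ denote the blocks \eqref{eq:form} of $m$, and $p=\lim p_N$. Note that $\re m=\diag(v,u)$, and that $p/\eta$ increases to $\chi$ as $\eta\downarrow0$.

We shall use the following test, for invertible $g$:
\begin{equation}\label{eq:test}
V\ge0\ \text{ and }\ V-L_g(V)>0\quad\Longrightarrow\quad g\text{ is stable}.
\end{equation}
Indeed, $V>0$ and $L_g(V)\le\theta V$ for some $\theta<1$. Every Hermitian matrix lies between two multiples of $V$ and $L_g$ preserves order, so $r(L_g)\le\theta$.

\begin{lemma}\label{lem:stable}
The set $\Omega$ is open and equals $\{\chi<\infty\}$. On $\Omega$ the stable solution $g(\omega)$ is unique and holomorphic, $h\to g$ locally uniformly as $\eta\downarrow0$, and
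\begin{equation}\label{eq:chi}
\chi=\sum_{j\ge0}\tr L_g^j(g^*g).
\end{equation}
\end{lemma}

\begin{proof}
For invertible $g$ let $\lambda(g)=g^{-1}+\cT(g)$, so that \eqref{eq:quad} reads $\lambda(g)=\omega-\mu$. Let $\hat g=\left(\begin{smallmatrix}0&-g^*\\g&0\end{smallmatrix}\right)=-\hat g^*$. By \eqref{eq:Sigma},
\begin{equation}\label{eq:hat}
\Lambda(\hat g)=\begin{pmatrix}0&\lambda(g)\\-\lambda(g)^*&0\end{pmatrix},\qquad
K_j(\hat g)=K_j(\hat g^*)=\diag\big(L_g^j(g^*g),\,\tilde L_g^j(gg^*)\big),
\end{equation}
where $\tilde L_g(B)=g\,\cS^*(B)g^*$. This map is similar to the adjoint $B\mapsto\cS^*(gBg^*)$ of $L_g$, so it has the same spectral radius. Thus $K(\hat g)$ is finite and continuous on the open set of stable $g$. By Lemma~\ref{lem:cs}, $\lambda$ is injective on this set and has injective derivative. The holomorphic inverse function theorem shows that $\Omega$ is open and that $g(\omega)$ is unique and holomorphic.

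Let $\omega\in\Omega$. Then $\Lambda(m)-\Lambda(\hat g)=\eta$ and $\re m=\re(m-\hat g)$. Lemma~\ref{lem:cs} and \eqref{eq:Kbound} give
\[
\|m-\hat g\|^2\le\eta\,\|K(\hat g)\|\,\|\re m\|\le\eta\,\|K(\hat g)\|\,\|m-\hat g\| .
\]
So $\|m-\hat g\|\le\eta\|K(\hat g)\|$. Hence $h\to g$ locally uniformly, and $\chi<\infty$.

Conversely, suppose $\chi(\omega)<\infty$. By \eqref{eq:Kbound}, $mm^*\le\re m/\eta\le M\chi$. Along a sequence $\eta\downarrow0$ we therefore have $m\to\hat g$ for some $g$, and $\re m/\eta\to\diag(V,U)\ge0$ with $\tr V=\chi$. In the limit, the upper left block of $(a+\Sigma(m))m=1$ is \eqref{eq:quad}, so $g$ is invertible. The upper left block of \eqref{eq:ward}, divided by $\eta$, becomes $V=g^*g+L_g(V)$. By \eqref{eq:test} $g$ is stable, and solving for $V$ gives \eqref{eq:chi}.
\end{proof}

\subsection{The electrostatic potential}

Let $\Phi_{N,\eta}=\frac12\tr\log(Y^*Y+\eta^2)$ for $\eta\ge0$, so that $\Delta\Phi_{N,0}=2\pi\rho_N$. For $\eta>0$, differentiation gives
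\[
\partial_\eta\Phi_{N,\eta}=\eta\tr H,\qquad 2\partial_\omega\Phi_{N,\eta}=\tr(HY^*),\qquad
\Delta\Phi_{N,\eta}=2\eta^2\tr(H\tilde H)\ge2\eta^2e^{-4\Phi_{N,\eta}} .
\]
The inequality is that of the arithmetic and geometric means, applied to the positive eigenvalues of $H\tilde H$. By concavity of the logarithm,
\[
\log\eta\le\E\Phi_{N,\eta}\le\tfrac12\log\big(\eta^2+C(1+|\omega|^2)\big).
\]
So $\E\Phi_{N,\eta}-\log\eta\to0$ as $\eta\to\infty$, uniformly in $N$ and locally uniformly in $\omega$. Integrating $p_N\to p$ in $\eta$, we see that $\E\Phi_{N,\eta}$ converges, locally boundedly, to a continuous function $\Phi_\eta$. It equals $\log\eta+o(1)$ as $\eta\to\infty$ and satisfies
\begin{equation}\label{eq:Phi}
\partial_\eta\Phi_\eta=p,\qquad 2\partial_\omega\Phi_\eta=\tr h,\qquad \Delta\Phi_\eta\ge2\eta^2e^{-4\Phi_\eta}>0 .
\end{equation}
Here derivatives in $\omega$ are taken in the sense of distributions, and the last relation uses Jensen's inequality.

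\emph{For the rest of this appendix, $\Gamma>0$.} We may write $X=X'+W$, where $W$ is independent of $X'$ and has independent centred Gaussian entries of variance $t/NM$. Thus $\cT=\cT'$ and $\cS(B)=\cS'(B)+t\tr B$, and by \eqref{eq:Sigma},
\begin{equation}\label{eq:split}
\Sigma(m_N)=\Sigma'(m_N)+tp_N,\qquad \Sigma(m)=\Sigma'(m)+tp .
\end{equation}

\begin{lemma}\label{lem:conv}
We have $p\le C$. As $\eta\downarrow0$, $\Phi_\eta$ converges uniformly to a continuous function $\Phi$. The measures $\rho_N$ converge weakly in probability to the probability measure $\rho=\Delta\Phi/2\pi$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\re(a+\Sigma(m_N))\ge tp_N$. For $\eta\ge N^{-1/2}$, Eq.~\eqref{eq:loop} then gives $p_N\le\|m_N\|\le C/(tp_N)$, so $p_N\le C$.

For $\eta\le N^{-1/2}$ we bound $\eta p_N=\E\tr(\eta^2\tilde H)$ in two ways. It increases with $\eta$, so it is at most $CN^{-1/2}$. Next, let $d_k$ be the distance from the $k$th row of $Y$ to the span of the other rows. Condition on $X'$ and on the other rows of $W$, and take a unit vector orthogonal to that span. Its real or its imaginary part has norm at least $1/\sqrt2$. Hence $d_k$ is at least the modulus of a real Gaussian variable of variance at least $t/(2NM)$, and $\E d_k^{-1/2}\le CN^{1/4}$. Since $[(YY^*)^{-1}]_{kk}=d_k^{-2}$,
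\[
\eta^2\tilde H_{kk}\le\min(1,\eta^2/d_k^2)\le(\eta/d_k)^{1/2},
\]
so $\eta p_N\le C\eta^{1/2}N^{1/4}$. The first bound to the power $1/3$ times the second to the power $2/3$ gives $\eta p_N\le C\eta^{1/3}$.

For all $N$, all $\omega$ and $\eta\le1$, it follows that
\[
\E|\Phi_{N,\eta}-\Phi_{N,0}|=\int_0^\eta p_N(\omega,y)\,dy\le C\eta^{1/3}.
\]
Thus $\Phi_\eta$ has a uniform limit $\Phi$. The Poincar\'e inequality, with $\ell=N^{-1/2}\eta^{-1}$, bounds the variance of $\Phi_{N,\eta}$ by $C/(N\eta)^2$. So $\E|\Phi_{N,0}(\omega)-\Phi(\omega)|\to0$, locally boundedly in $\omega$. Integrating against $\Delta f$ shows that $\int f\,d\rho_N\to\int f\,d\rho$ in mean for smooth compactly supported $f$. No mass escapes to infinity, because Schur's inequality gives $\E\int|\omega|^2d\rho_N\le\E\tr R^*R\le C$.
\end{proof}

\begin{lemma}\label{lem:sup}
Fix $\omega$ and put $s_\eta=\eta+tp(\eta)$. Then $p(\eta)=p'(s_\eta)$, and \eqref{eq:sup} holds.
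\end{lemma}

\begin{proof}
By \eqref{eq:split}, $m(\eta)$ solves the Dyson equation of the primed ensemble with $s_\eta$ in place of $\eta$. Uniqueness gives $p(\eta)=p'(s_\eta)$. Let $\psi(s,\eta)=\Phi'_s-(s-\eta)^2/(2t)$. For $\eta>0$ the function
\[
\frac{\partial_s\psi}{s}=\frac{p'(s)}{s}-\frac1t+\frac{\eta}{ts}
\]
is strictly decreasing in $s>0$ and vanishes at $s_\eta$. So $s_\eta$ maximises $\psi(\cdot,\eta)$.

The increment of $\max_s\psi$ from $\eta_1$ to $\eta_2$ lies between those of $\psi(s_{\eta_1},\cdot)$ and $\psi(s_{\eta_2},\cdot)$. As $s_\eta$ is continuous, $\max_s\psi$ has derivative $(s_\eta-\eta)/t=p=\partial_\eta\Phi_\eta$. Both $\max_s\psi$ and $\Phi_\eta$ equal $\log\eta+o(1)$ as $\eta\to\infty$, since $0\le s_\eta-\eta\le t/\eta$. Hence they coincide, and for every $s>0$,
\[
\psi(s,\eta)\le\Phi_\eta=\psi(s_\eta,\eta)\le\psi(s_\eta,0)+\eta s_\eta/t .
\]
Since $p\le C$, letting $\eta\downarrow0$ gives \eqref{eq:sup}.
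\end{proof}

\subsection{The support and its boundary}

\emph{Step 1: $\rho$ vanishes on $\Omega$.} By \eqref{eq:Phi} and Lemma~\ref{lem:stable}, $2\partial_\omega\Phi=\tr g$ on $\Omega$. This function is holomorphic, so $\Delta\Phi=0$ there.

\emph{Step 2: an open disc $D$ with $\rho(D)=0$ lies in $\Omega$.} The function $\Phi$ is harmonic on $D$. Suppose that $t\chi'(\omega_0)>1$ at some $\omega_0\in D$. The derivative of $s\mapsto\Phi'_s(\omega_0)-s^2/(2t)$ is $p'(s)-s/t$, which is then positive for small $s$ and negative for large $s$. So the supremum \eqref{eq:sup} at $\omega_0$ is attained at some $s_0>0$. This means that
\[
\Phi'_{s_0}-\Phi\le s_0^2/(2t)\quad\text{on }D,\qquad\text{with equality at }\omega_0 .
\]
The left side is continuous and has strictly positive Laplacian by \eqref{eq:Phi}, which contradicts the maximum principle. Hence $\chi'\le1/t$ on $D$.

By Lemma~\ref{lem:stable}, the primed ensemble has a holomorphic stable solution $g$ on $D$. It is not constant, because $\lambda(g)=\omega-\mu$. Writing $\cS'(B)=\sum_kb_k^*Bb_k$, Eq.~\eqref{eq:chi} becomes
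\[
M\chi'=\|g\|_2^2+\sum_{j\ge1}\ \sum_{k_1,\dots,k_j}\|g\,b_{k_1}g\cdots b_{k_j}g\|_2^2 .
\]
Each term is a sum of squared moduli of holomorphic functions. Its value at a point is therefore at most its mean over a small circle around that point, and for the first term the inequality is strict. So $\chi'<1/t$ on $D$. Finally, Lemma~\ref{lem:sup} gives $p=p'(s_\eta)\le(\eta+tp)\,\chi'$. Thus $\chi\le\chi'/(1-t\chi')<\infty$, and $D\subset\Omega$ by Lemma~\ref{lem:stable}.

Together, Steps 1 and 2 prove $\supp\rho=\mathbb{C}\setminus\Omega$.

\emph{Step 3: the boundary.} Since $L_g(g^*g)\ge t\tr(g^*g)\,g^*g$, a stable $g$ satisfies $t\tr(g^*g)\le r(L_g)<1$. Given $\omega\in\partial\Omega$, we can therefore choose $\omega_k\to\omega$ in $\Omega$ such that $g_k=g(\omega_k)$ converges. The limit $g$ solves \eqref{eq:quad} at $\omega$, and $r(L_g)\le1$. As $\omega\notin\Omega$, we have $r(L_g)=1$. If $\Id-L_g$ were invertible, then
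\[
V=(\Id-L_g)^{-1}(1)=\lim_{k\to\infty}\sum_{j\ge0}L_{g_k}^j(1)\ge0
\]
would satisfy $V-L_g(V)=1$, and $g$ would be stable by \eqref{eq:test}. So \eqref{eq:det} holds, and Theorem~\ref{thm} is proved. \qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:marginal}]
For large $|\omega|$, the map $g\mapsto(\omega-\mu-\cT(g))^{-1}$ is a contraction of a small ball around $0$, and its fixed point is stable. So $\supp\rho$ is compact. The first inclusion is part of Theorem~\ref{thm}. For the second, suppose that $g_1,g_2$ solve \eqref{eq:quad} at the same $\omega$, with $r(L_{g_1})<1=r(L_{g_2})$. Use \eqref{eq:iterate} with $m_i=\hat g_i$, so that $F=0$. It gives
\[
\|g_1-g_2\|^2\le\|K_J(\hat g_1)\|\,\|K_J(\hat g_2)\|\,\|Q\|^2 .
\]
By \eqref{eq:hat}, the first factor decays exponentially in $J$ and the second grows subexponentially. So $g_1=g_2$, a contradiction.
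\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:singular}]
(i) This follows from Lemma~\ref{lem:stable} and \eqref{eq:Phi}, which were proved for all $\Gamma\ge0$.

(ii) Replacing $\Gamma$ by $\Gamma+\varepsilon$ leaves \eqref{eq:quad} unchanged and adds $\varepsilon\tr(B)\,g^*g$ to $L_g(B)$. The spectral radius is continuous and nondecreasing in $\varepsilon$. So the corresponding sets $\Omega_\varepsilon$ increase to $\Omega$ as $\varepsilon\downarrow0$, and Theorem~\ref{thm} applies to each of them.

(iii) Step 3 applies at any point of $\partial\Omega$ near which $g(\omega)$ is bounded. Equation~\eqref{eq:quad} defines an algebraic set of pairs $(\omega,g)$, with finitely many irreducible components. By Lemma~\ref{lem:stable}, near a stable pair this set is the graph of $g(\omega)$. So each component containing a stable pair is a curve on which $\omega$ is not constant. On such a curve, each entry of $g$ is a root of a nonzero polynomial with coefficients in $\mathbb{C}[\omega]$. It can be unbounded only near the finitely many zeros of the leading coefficient.
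\end{proof}

\end{document}
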